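# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A PRIMAL-DUAL INTERIOR-POINT FILTER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the primal-dual interior-point filter method of Silva, Ulbrich, Ulbrich, and Vicente. The theorem says that the KKT residual tends to zero along a subsequence of any infinite run. It assumes bounded iterates and objective values, smooth data, uniformly invertible primal-dual matrices, and curvature and accuracy conditions on the Hessian approximations. The proof rests on one induction: if complementarity stays away from zero, then so does the first coordinate of every filter entry.

The argument covers both objective-based filter measures, with a smaller admissible weight on complementarity, and all neighborhood exponents $p\in[1,2]$. For $p=1$ the accuracy condition must have a superlinear error term. An example shows that a linear one does not suffice.

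**Key words.** interior-point methods, primal-dual, filter, global convergence, inexact Hessians

## 1. Introduction

Filter methods, introduced by Fletcher and Leyffer [4], judge a trial point by comparing two measures of progress with a list of earlier values. Ulbrich, Ulbrich, and Vicente [10] used this device to globalize a primal-dual interior-point method. Silva, Ulbrich, Ulbrich, and Vicente [9] extended that method to optimality measures containing the objective function and to inexact Hessians. Their main result [9, Theorem 4.1] is that, under boundedness and regularity assumptions, the KKT residuals of the iterates have limit inferior zero. This paper gives a simpler proof for the same algorithm.

The analysis in [9] uses twenty auxiliary statements, several of them imported from [10]. As in the SQP-filter theory of [3], it distinguishes between finitely and infinitely many additions to the filter. The second case is divided again according to the role of restoration, and it requires a criterion for acceptability that does not depend on the filter entries.

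We use three lemmas. Two are estimates for a single step, and the third contains the following idea. Suppose that complementarity is bounded away from zero, and let $\delta$ be small. Restoration is called when the infeasibility $\theta$ exceeds a threshold $\varphi(\Delta)$ of order $\Delta^{1+\beta}$, where $\Delta$ is the radius and $0<\beta<1$. When it is not called, the trial point has infeasibility $O(\Delta^2)$. So, as long as all filter entries have $\theta>\varphi(\delta)$, no trial step with radius at most $2\delta$ is rejected. Conversely, as long as no such step is rejected, no entry with $\theta\le\varphi(\delta)$ is created. By induction both statements hold forever. The filter then changes only finitely often, and descent of the optimality measure gives a contradiction.

Several ingredients come from earlier work. The packing argument for filter entries is standard [3, 5], and the comparison of an $O(\Delta^2)$ infeasibility with the smallest one in the filter appears in [5]. The principle that the filter stops growing near feasible noncritical points is used, for other algorithms, in [5, 6, 8, 11]. Inductive lower bounds on the radius are classical for trust-region methods [1], and the look back at the iteration preceding a restoration occurs in [9, Lemma 4.10]. Our contribution is to combine these ideas in one induction with a threshold fixed in advance. Kiessling, Leyffer, and Vanaret [7] also streamline a filter-type analysis, but for an SQP method in which a funnel replaces the filter.

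The proof gives slightly more than [9]. The Hessian approximations need not be bounded, and, for fixed algorithmic parameters, the weight on complementarity may be of order $n$ instead of $n^2$. We also cover $p=1$ with Hessians that are accurate only along the gradient of the Lagrangian, a case for which [9, Remark 2.1] changes the neighborhood. One literal reading of the original hypotheses has to be excluded: for $p=1$, inequality (2.22) of [9] by itself does not imply convergence.

Section 2 sets up the framework and proves the descent estimate. Section 3 states the algorithm, and Section 4 proves the theorem. The appendix contains the counterexample for $p=1$.

## 2. Interior-point framework

The definitions in this section are those of [9]. Let $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ be twice continuously differentiable on an open set $\Omega\subset\mathbb R^n$, and consider
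$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0 .$$
Norms are Euclidean, $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$, and $Z=\operatorname{diag}(z)$. For $w=(x,y,z)$ put
$$\ell(w)=f(x)+h(x)^Ty-x^Tz,\qquad \mu=x^Tz/n .$$

**2.1. Step computation.** Fix $\sigma\in(0,1)$. Given a symmetric approximation $H$ to $\nabla^2_{xx}\ell(w)$, let
$$\mathrm{KKT}(w)=\begin{pmatrix}H&\nabla h(x)&-I\\ \nabla h(x)^T&0&0\\ Z&0&X\end{pmatrix}.$$
The normal step $s^n$ and the tangential step $s^t$ solve
$$\mathrm{KKT}(w)s^n=-\begin{pmatrix}0\\h(x)\\Xz-\mu e\end{pmatrix},\qquad \mathrm{KKT}(w)s^t=-\begin{pmatrix}\nabla_x\ell(w)\\0\\(1-\sigma)\mu e\end{pmatrix}.\tag{2.1}$$

**2.2. Filter entries.** Set
$$\theta_h(w)=\|h(x)\|,\qquad \theta_\ell(w)=\|\nabla_x\ell(w)\|,\qquad \theta(w)=\theta_h(w)+\|Xz-\mu e\| .$$
The filter stores pairs $(\theta,\theta_g)$, where, for a constant $c>0$, either
$$\theta_g(w)=f(x)+c\mu\qquad\text{or}\qquad\theta_g(w)=f(x)+h(x)^Ty+c\mu .\tag{2.2}$$

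**2.3. Step length.** For a radius $\Delta>0$ define, with $\Delta/0=\infty$,
$$\alpha^n=\min\{1,\Delta/\|s^n\|\},\qquad \alpha^t=\min\{\alpha^n,\Delta/\|s^t\|\},$$
$$s(\Delta)=\alpha^ns^n+\alpha^ts^t,\qquad w(\Delta)=w+s(\Delta).$$
Then $\|s(\Delta)\|\le2\Delta$. We write $s_x(\Delta)$ for the $x$-block of $s(\Delta)$, and $x(\Delta)$, $z(\Delta)$, $\mu(\Delta)$ for the values of $x$, $z$, $\mu$ at $w(\Delta)$.

**2.4. Central neighborhood.** For $\gamma\in(0,1)$, $M>0$, and $p\in[1,2]$, the set $\mathcal N(\gamma,M,p)$ consists of the points satisfying
$$(x,z)>0,\qquad Xz\ge\gamma\mu e,\tag{2.3}$$
$$\theta_h(w)+\theta_\ell(w)^p\le M\mu .\tag{2.4}$$
On this set $\|Xz-\mu e\|\le\|Xz\|\le n\mu$, so $\mu$ controls the whole KKT residual:
$$\theta(w)+\theta_\ell(w)+\mu\le(M+n+1)\mu+(M\mu)^{1/p}.\tag{2.5}$$

**2.5. Use of second-order derivatives.** Let $N>0$ and $q\in(1,2]$. The matrix $H$ will be required to satisfy one of the conditions
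$$\theta_\ell(w(\Delta))^p\le(1-p\alpha^t)\theta_\ell(w)^p+N\max\{\Delta^q,\Delta^2\},\tag{2.6}$$
$$\|[H-\nabla^2_{xx}\ell(w)]\nabla_x\ell(w)\|\le N\|\nabla_x\ell(w)\|\Delta^{q-1}.\tag{2.7}$$
These are (2.19) and (2.21) of [9]. The exact Hessian always satisfies (2.7).

Condition (2.22) of [9] is (2.6) with the error term $N\max\{\Delta^p,\Delta^q,\Delta^2\}$. For $p>1$ it is an instance of (2.6), with $\min\{p,q\}$ in place of $q$. For $p=1$ it permits an error of order $\Delta$, which is too weak (see the appendix).

**2.6. Step estimates.** Descent along the tangential step follows by completing a square. Define
$$c_0=\frac{n}{2(1-\sigma)}\left(1+\frac{(1-\sigma)^2}{\gamma}\right).$$

LEMMA 2.1. *Let $w$ satisfy (2.3), let $\mathrm{KKT}(w)$ be invertible, and let $H+\frac12X^{-1}Z$ be positive semidefinite on the null space of $\nabla h(x)^T$. Then*
$$\nabla_w(f+c\mu)^Ts^t\le-(1-\sigma)(c-c_0)\mu .$$

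*Proof.* Write $s^t=(d,d_y,d_z)$ and $v=Xz-(1-\sigma)\mu e$. The last two block rows of (2.1) give $\nabla h(x)^Td=0$ and $z+d_z=X^{-1}(v-Zd)$. Multiplying the first block row by $d^T$, we obtain
$$\nabla f(x)^Td=-d^THd+d^T(z+d_z)=-d^T(H+X^{-1}Z)d+d^TX^{-1}v .$$
The semidefiniteness assumption and (2.3) now yield
$$\nabla f(x)^Td\le\sum_{i}\frac{v_id_i-\frac12z_id_i^2}{x_i}\le\sum_i\frac{v_i^2}{2x_iz_i}\le\frac12\sum_i\left(x_iz_i+\frac{(1-\sigma)^2\mu^2}{x_iz_i}\right)\le(1-\sigma)c_0\mu .$$
Averaging the components of the third block row gives $\nabla_w\mu^Ts^t=-(1-\sigma)\mu$, and the claim follows. □

We shall assume $c>c_0$. The requirement in [9, (2.33)] is $c\ge3n^2R^2/(1-\sigma)$ with $R=\max\{1,(1-\sigma)/\gamma\}$. It implies ours, because $c_0\le nR/(1-\sigma)$.

## 3. The interior-point filter method

The filter is a finite set $\mathcal F$ of pairs $(\theta^f,\theta^f_g)$. One pair *dominates* another if it is no larger in both coordinates. Given $\gamma_{\mathcal F}\in(0,1/2)$, a point $w$ is *acceptable* to $\mathcal F$ if
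$$\max\{\theta^f-\theta(w),\ \theta_g^f-\theta_g(w)\}>\gamma_{\mathcal F}\theta^f\qquad\text{for all }(\theta^f,\theta_g^f)\in\mathcal F .\tag{3.1}$$
To *add* $w$ is to delete the entries dominated by $(\theta(w),\theta_g(w))$ and then insert this pair.

For $\gamma_1,\gamma_2>0$ and $\beta\in(0,1)$, the restoration threshold is
$$\varphi(\Delta)=\Delta\min\{\gamma_1,\gamma_2\Delta^\beta\}.$$
We use only that $\varphi$ is positive and strictly increasing, and that
$$\varphi(\Delta)=o(\Delta),\qquad \Delta^2=o(\varphi(\Delta))\qquad(\Delta\downarrow0).\tag{3.2}$$

A subscript $k$ refers to iteration $k$. We abbreviate
$$\theta_k=\theta(w_k),\qquad \mathrm{pred}_k=-\nabla\theta_g(w_k)^Ts_k(\Delta_k),\qquad\rho_k=\frac{\theta_g(w_k)-\theta_g(w_k(\Delta_k))}{\mathrm{pred}_k},$$
with $\rho_k=0$ if $\mathrm{pred}_k=0$. The following is Algorithm 3.1 of [9], with its steps 5–11 regrouped.

ALGORITHM 3.1 (Primal-dual interior-point filter method).

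0. Fix the parameters above and $\nu,\eta,\kappa\in(0,1)$. Start from $w_0\in\mathcal N(\gamma,M,p)$, $\Delta_0^{in}>0$, $\mathcal F=\emptyset$, and $k=0$.
1. Choose $H_k$ and obtain $s_k^n$, $s_k^t$ from (2.1).
2. Choose $\Delta_k'\le\Delta_k^{in}$ such that $w_k(\Delta)$ satisfies (2.3) for all $\Delta\in(0,\Delta_k']$. The choice must be at least the largest $\nu^j\Delta_k^{in}$, $j=0,1,\dots$, with this property.
3. Test the radii $\Delta=\Delta_k',\nu\Delta_k',\nu^2\Delta_k',\dots$ in turn. Let $\Delta_k$ be the first for which $w_k(\Delta)$ satisfies (2.4).
4. (Restoration.) If $\theta_k>\varphi(\Delta_k)$, add $w_k$ to the filter and find an acceptable $w_{k+1}\in\mathcal N(\gamma,M,p)$ with $\theta_{k+1}\le\varphi(\Delta_k)$. In this case set $\Delta_{k+1}^{in}=\Delta_k$, increase $k$, and return to step 1.
5. The iteration is *successful* in the following two cases:
   - (a) $\mathrm{pred}_k\ge\kappa\theta_k^2$, $\rho_k\ge\eta$, and $w_k(\Delta_k)$ is acceptable to $\mathcal F$;
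   - (b) $\mathrm{pred}_k<\kappa\theta_k^2$, and $w_k(\Delta_k)$ is acceptable to $\mathcal F\cup\{(\theta_k,\theta_g(w_k))\}$.
6. If the iteration is successful, set $w_{k+1}=w_k(\Delta_k)$, choose $\Delta_{k+1}^{in}\ge\Delta_k$, and in case (b) add $w_k$ to the filter. Then increase $k$ and return to step 1.
7. Otherwise keep the iterate, the matrix $H_k$, and both steps. Set $\Delta_{k+1}'=\Delta_{k+1}^{in}=\Delta_k/2$, increase $k$, and return to step 3.

By construction, every $w_k$ lies in $\mathcal N(\gamma,M,p)$ and is acceptable to the filter as it stands at the start of iteration $k$. Moreover, $\Delta^{in}_{k+1}\ge\Delta_k/2$ for all $k$.

## 4. Global convergence to first-order critical points

As in [9], we study an infinite sequence generated by the algorithm. In particular, each backtracking loop and each restoration is assumed to terminate. A radius is called *tested* in iteration $k$ if step 3 examines it.

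ASSUMPTION 4.1.

- (A1) The sequences $\{w_k\}$ and $\{f(x_k)\}$ are bounded.
- (A2) The maps $\nabla h$ and $\nabla^2_{xw}\ell$ are Lipschitz continuous on an open set that contains the segments $[w_k,w_k(\Delta)]$ for all $k$ and all tested $\Delta$.
- (A3) There are $N>0$ and $q\in(1,2]$ such that (2.6) or (2.7) holds for each $k$ and each tested $\Delta$.
- (A4) Each $H_k+\frac12X_k^{-1}Z_k$ is positive semidefinite on the null space of $\nabla h(x_k)^T$.
- (A5) The inverses $\mathrm{KKT}(w_k)^{-1}$ exist and have norm at most a constant $C$.

These are the hypotheses of [9], without the bound on $\{H_k\}$ and with (A3) read as explained in Section 2.5. In (A1) and (A2) we have written out two facts that [9] takes to be part of its assumptions: the objective values are bounded, and Taylor estimates are available at every tested radius (see its Lemmas 4.2 and 2.4). If $\Omega$ contains the closure of $\{x_k\}$, for instance if $\Omega=\mathbb R^n$, both facts follow from the boundedness of $\{w_k\}$.

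THEOREM 4.1. *Let $p\in[1,2]$, and let $\theta_g$ be either function in (2.2), with $c>c_0$. If Algorithm 3.1 generates an infinite sequence satisfying Assumption 4.1, then*
$$\liminf_{k\to\infty}\ \big(\theta(w_k)+\theta_\ell(w_k)+\mu_k\big)=0 .$$
*Assumption (A2) may be omitted if $\Omega$ contains the closure of $\{x_k\}$.*

We argue by contradiction. Since every $\mu_k$ is positive, (2.5) shows that failure of the conclusion gives an $\epsilon>0$ with
$$\mu_k\ge\epsilon\qquad\text{for all }k.\tag{4.1}$$
The hypotheses of the theorem and (4.1) are in force for the rest of the section. The symbols $O$ and $o$ refer to $\Delta\downarrow0$ and are uniform in $k$. We drop the index $k$ when only one iteration is involved.

We first collect the bounds needed for Taylor's formula. On bounded subsets of the open set in (A2), Lipschitz continuity bounds $\nabla h$, $\nabla^2_{xw}\ell$, and each $\nabla^2h_i$. It therefore also bounds $\nabla^2f=\nabla^2_{xx}\ell-\sum_iy_i\nabla^2h_i$ and $\nabla^2\theta_g$. If instead $\Omega$ contains the closure of $\{x_k\}$, all these derivatives are bounded and uniformly continuous on a compact neighborhood of the closure of $\{w_k\}$. At the iterates, $h$ and $\nabla_x\ell$ are bounded by (2.5). Hence so are $\nabla f$, $\theta_g$, and $\nabla\theta_g$.

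Taylor's formula and (2.1) now give, for tested radii,
$$X(\Delta)z(\Delta)=(1-\alpha^n)Xz+\big(\alpha^n-(1-\sigma)\alpha^t\big)\mu e+O(\Delta^2),\tag{4.2}$$
$$\mu(\Delta)=\big(1-(1-\sigma)\alpha^t\big)\mu+O(\Delta^2),\tag{4.3}$$
$$h(x(\Delta))=(1-\alpha^n)h(x)+O(\Delta^2),\tag{4.4}$$
$$\nabla_x\ell(w(\Delta))=(1-\alpha^t)\nabla_x\ell(w)+[\nabla^2_{xx}\ell(w)-H]s_x(\Delta)+o(\Delta),\tag{4.5}$$
$$\theta_g(w(\Delta))=\theta_g(w)+\nabla\theta_g(w)^Ts(\Delta)+O(\Delta^2).\tag{4.6}$$
Each left-hand side differs from its value at $w$ by $O(\Delta)$, since the first derivatives are bounded. Formulas (4.2) and (4.3) concern quadratic polynomials, so they hold for untested radii too.

By (A5) and (2.5), $\|s_k^n\|\le C\theta_k$, and both steps have norm at most some constant $S\ge1$. Thus
$$\alpha^t\ge\min\{\Delta,1\}/S.\tag{4.7}$$
Because $\nabla h(x)^Td=0$ for $s^t=(d,d_y,d_z)$, the derivative of $h(x)^Ty$ along $s^t$ is $h(x)^Td_y\le S\theta(w)$. The derivative of $\theta_g$ along $s^n$ is also at most a constant times $\theta(w)$. For both choices of $\theta_g$, Lemma 2.1, (4.1), and (4.7) therefore give
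$$\mathrm{pred}_k\ge a\min\{\Delta_k,1\}-L\theta_k\qquad\text{for all }k,\tag{4.8}$$
where $a=(1-\sigma)(c-c_0)\epsilon/S>0$ and $L>0$ is a constant.

The next lemma describes short steps and does not involve the filter. Its first part adapts the usual neighborhood calculation [2, 9, 10, 12].

LEMMA 4.2. *If $\delta>0$ is sufficiently small, the following hold for all $k$.*

i) *If $\Delta_k\le\delta$ and $\theta_k\le\varphi(\delta)$, then $\Delta_k=\Delta_k^{in}$.*

ii) *If $\theta_k\le\varphi(\min\{\Delta_k,2\delta\})$, then $\mathrm{pred}_k\ge\kappa\theta_k^2$.*

iii) *If $\Delta_k\le2\delta$ and $\theta_k\le\varphi(\Delta_k)$, then $\rho_k\ge\eta$ and $\theta(w_k(\Delta_k))\le\frac12\varphi(\Delta_k/2)$.*

*Proof.* i) The iterates are bounded and $x_iz_i\ge\gamma\epsilon$, so all $x_i$ and $z_i$ are bounded away from zero. By (4.2), (4.3), and $\alpha^n\ge\alpha^t$,
$$X(\Delta)z(\Delta)-\gamma\mu(\Delta)e\ge(1-\gamma)\sigma\alpha^t\mu e+O(\Delta^2).$$
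In view of (4.1) and (4.7), $w(\Delta)$ satisfies (2.3) for all small $\Delta$.

We turn to (2.4) for tested radii. Take $\delta$ with $\varphi(\delta)\le M\epsilon/4$, so that $\theta_h(w)\le M\epsilon/4$. If also $\theta_\ell(w)^p\le M\epsilon/4$, then (2.4) holds at $w$ with slack at least $M\epsilon/2$, and hence at $w(\Delta)$ for small $\Delta$. Otherwise we claim that
$$\theta_\ell(w(\Delta))^p\le(1-p\alpha^t)\theta_\ell(w)^p+o(\Delta).\tag{4.9}$$
Under (2.6) this is immediate. Under (2.7), note that $g=\nabla_x\ell(w)$ lies in a fixed compact set not containing $0$, near which $\|\cdot\|^p$ is smooth. By (4.5),
$$\theta_\ell(w(\Delta))^p=\|g\|^p+p\|g\|^{p-2}\Big(-\alpha^t\|g\|^2+g^T[\nabla^2_{xx}\ell(w)-H]s_x(\Delta)\Big)+o(\Delta).$$
The term containing $H$ is $O(\Delta^q)$ by symmetry and (2.7), which proves (4.9). From (4.3), (4.4), (4.9), and (2.4) at $w$ we get
$$\theta_h(w(\Delta))+\theta_\ell(w(\Delta))^p\le(1-\alpha^t)M\mu+o(\Delta)=M\mu(\Delta)-\sigma\alpha^tM\mu+o(\Delta).$$
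By (4.1) and (4.7), this is at most $M\mu(\Delta)$ for small $\Delta$.

So there is a $\delta_0>0$, independent of $k$ and $\delta$, such that no radius in $(0,\delta_0]$ fails in step 2 or step 3. If either step reduces the radius, the result exceeds $\nu\delta_0$. Thus i) holds once $\delta\le\nu\delta_0$.

ii) Put $r=\min\{\Delta_k,2\delta\}$. For small $\delta$, (4.8) and (3.2) give
$$\mathrm{pred}_k\ge ar-L\varphi(r)\ge ar/2\ge\kappa\varphi(r)^2\ge\kappa\theta_k^2 .$$

iii) Now $r=\Delta_k$, so $\mathrm{pred}_k\ge a\Delta_k/2$, and (4.6) gives $\rho_k=1+O(\Delta_k)$. For small $\delta$ we also have $\|s_k^n\|\le C\varphi(\Delta_k)\le\Delta_k$, that is, $\alpha^n=1$. Then (4.2)–(4.4) give $\theta(w_k(\Delta_k))=O(\Delta_k^2)$, which is $o(\varphi(\Delta_k/2))$ by (3.2). □

Fix such a $\delta$ with $\delta<\Delta_0^{in}$, and put $\tau=\varphi(\delta)$. The following induction is the main step.

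LEMMA 4.3. *If $\theta_k\le\tau$, then iteration $k$ adds nothing to the filter and, if $k\ge1$,*
$$\Delta_k\ge\min\{\delta,\Delta_{k-1}\}.\tag{4.10}$$

*Proof.* Let $\theta_k\le\tau$, and assume the lemma for all smaller indices. Then every entry created before iteration $k$ has $\theta^f>\tau$. It suffices to prove (4.10) and
$$\theta_k\le\varphi(\Delta_k).\tag{4.11}$$
Indeed, (4.11) excludes restoration, and together with $\theta_k\le\varphi(\delta)$ and Lemma 4.2.ii it excludes case (b) of step 5.

Both inequalities are clear if $\Delta_k>\delta$. Suppose $\Delta_k\le\delta$. Lemma 4.2.i gives $\Delta_k^{in}=\Delta_k\le\delta$, so $k\ge1$ and $\Delta_{k-1}\le2\delta$. If iteration $k-1$ was a restoration, then $\Delta_k=\Delta_{k-1}$, and step 4 guarantees (4.11).

Otherwise $\theta_{k-1}\le\varphi(\Delta_{k-1})$, and parts ii) and iii) of Lemma 4.2 apply to iteration $k-1$. They give $\mathrm{pred}_{k-1}\ge\kappa\theta_{k-1}^2$ and $\rho_{k-1}\ge\eta$. They also give, for every entry then in the filter,
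$$\theta(w_{k-1}(\Delta_{k-1}))\le\tfrac12\varphi(\Delta_{k-1}/2)\le\tau/2<(1-\gamma_{\mathcal F})\theta^f .$$
So iteration $k-1$ was successful. Therefore $\Delta_k=\Delta_k^{in}\ge\Delta_{k-1}$ and $\theta_k\le\frac12\varphi(\Delta_{k-1}/2)\le\varphi(\Delta_k)$. □

*Proof* (of Theorem 4.1). Suppose that points are added to the filter in iterations $j<k$. An entry is deleted only in favor of one that dominates it. Hence, at the start of iteration $k$, some entry dominates $(\theta_j,\theta_g(w_j))$. By Lemma 4.3 its first coordinate exceeds $\tau$. Since $w_k$ is acceptable, (3.1) yields
$$\max\{\theta_j-\theta_k,\ \theta_g(w_j)-\theta_g(w_k)\}>\gamma_{\mathcal F}\tau .$$
The added pairs thus lie in a bounded subset of $\mathbb R^2$ at mutual distances greater than $\gamma_{\mathcal F}\tau$. So there is a $K$ such that no iteration $k\ge K$ adds a point.

For $k>K$ there is no restoration, so $\theta_k\le\varphi(\Delta_k)$. If $\theta_k>\tau$, this gives $\Delta_k>\delta$. If $\theta_k\le\tau$, Lemma 4.3 applies. In both cases (4.10) holds, and hence
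$$\Delta_k\ge\min\{\delta,\Delta_K\}>0\qquad\text{for all }k\ge K.\tag{4.12}$$

An unsuccessful iteration keeps the iterate and at least halves the radius. By (4.12), infinitely many iterations $k\ge K$ are successful. They all fall under case (a), so they satisfy
$$\theta_g(w_k)-\theta_g(w_{k+1})\ge\eta\,\mathrm{pred}_k\ge\eta\kappa\theta_k^2 .$$
The sequence $\{\theta_g(w_k)\}_{k\ge K}$ is therefore nonincreasing, and it is bounded. It follows that $\mathrm{pred}_k\to0$ and $\theta_k\to0$ along the successful iterations. This contradicts (4.8) and (4.12). □

## REFERENCES

[1] A. R. CONN, N. I. M. GOULD, AND PH. L. TOINT, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[2] A. S. EL-BAKRY, R. A. TAPIA, T. TSUCHIYA, AND Y. ZHANG, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, J. Optim. Theory Appl., 89 (1996), pp. 507–541.

[3] R. FLETCHER, N. I. M. GOULD, S. LEYFFER, PH. L. TOINT, AND A. WÄCHTER, *Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming*, SIAM J. Optim., 13 (2002), pp. 635–659.

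[4] R. FLETCHER AND S. LEYFFER, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[5] R. FLETCHER, S. LEYFFER, AND PH. L. TOINT, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.

[6] C. C. GONZAGA, E. KARAS, AND M. VANTI, *A globally convergent filter method for nonlinear programming*, SIAM J. Optim., 14 (2003), pp. 646–669.

[7] D. KIESSLING, S. LEYFFER, AND C. VANARET, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, 2024.

[8] A. A. RIBEIRO, E. W. KARAS, AND C. C. GONZAGA, *Global convergence of filter methods for nonlinear programming*, SIAM J. Optim., 19 (2008), pp. 1231–1249.

[9] R. SILVA, M. ULBRICH, S. ULBRICH, AND L. N. VICENTE, *A globally convergent primal-dual interior-point filter method for nonlinear programming: new filter optimality measures and computational results*, Preprint 08-49, Department of Mathematics, University of Coimbra, 2008.

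[10] M. ULBRICH, S. ULBRICH, AND L. N. VICENTE, *A globally convergent primal-dual interior-point filter method for nonlinear programming*, Math. Program., 100 (2004), pp. 379–410.

[11] A. WÄCHTER AND L. T. BIEGLER, *Line search filter methods for nonlinear programming: Motivation and global convergence*, SIAM J. Optim., 16 (2005), pp. 1–31.

[12] S. J. WRIGHT, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

## Appendix: A linear error term does not suffice for $p=1$

This example is not used in the proof. It shows that for $p=1$ one cannot replace (A3) by inequality (2.22) of [9], even if $\{H_k\}$ is bounded.

Take $n=1$, $m=0$, $f(x)=x^2/2$, $H_k=0$, $p=1$, $\sigma=\nu=\gamma=1/2$, and $w_0=(x_0,z_0)=(1,1)$. Then $\theta\equiv0$, restoration is never called, and
$$s^n=0,\qquad s^t(w)=\big(x/2-x^2/z,\ x-z\big).$$
We have $\nabla_x\ell(w(\Delta))=(1-\alpha^t)(x-z)+s_x(\Delta)$. Hence
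$$\theta_\ell(w(\Delta))\le(1-\alpha^t)\theta_\ell(w)+\Delta\qquad\text{for all }\Delta>0,$$
which gives [9, (2.22)].

Condition (2.4) reads $|u(w)|\le M$, where $u(w)=1/x-1/z$. At the starting point, $u(w_0)=0$ and $\nabla u(w_0)^Ts^t(w_0)=\|s^t(w_0)\|=1/2$. By continuity there is a rational $r\in(0,1/4]$ with the following property: if $\|w-w_0\|\le r$, then any step from $w$ along $s^t(w)$ of length at most $r$ increases $u$ by at least half its length.

Choose $\Delta_0^{in}=r$, set $\Delta_{k+1}^{in}=\Delta_k$ after each success, and let $M\in(0,r/2)$ be transcendental. Since $u(w_k)\le M$, induction shows that the accepted steps have total length at most $2M<r$. All trial points are then within $2r$ of $w_0$, so step 2 returns $\Delta_k'=\Delta_k^{in}$. Consequently, all radii and all coordinates of the iterates are algebraic numbers. Thus $|u(w_k)|<M$, and step 3 always terminates.

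The algorithm therefore generates an infinite sequence within distance $1/4$ of $(1,1)$. Assumptions (A1), (A2), (A4), and (A5) hold, yet $\mu_k\ge9/16$ for all $k$.
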